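# What Broadened Zero Modes Reveal about a Generic Non-Hermitian Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian $N\times N$ matrix with $\nu$ exact zero modes is perturbed by $\alpha USV^\dagger$. The complex matrix $S$ is fixed, and the unitary matrices $U,V$ are drawn from the Haar measure deformed by $e^{z\,\mathrm{Re}\,\mathrm{Tr}\,UV^\dagger}$. We ask which properties of $S$ are fixed by the exact first order distribution of the broadened zero modes, for known $N$ and $z$. For $0<z<\infty$ and $S$ with distinct eigenvalues, the distribution of a single zero mode is shown to carry exactly the same information as the singular values of all the shifts $S-\xi$, $\xi\in\mathbb C$. Three or more zero modes determine almost every $S$ up to unitary similarity and transposition. This remains true for $U=V$ if $\nu\le N-3$. It also survives the limit $N\to\infty$ with $z\propto N$ if $S$ is confined to a generic block of fixed size. Whether two zero modes suffice is left open.

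## I. Introduction

Exact zero modes of a Hamiltonian or a Dirac operator are protected by symmetry or topology. A perturbation that removes the protection spreads them into a small cloud around the origin. This cloud is a probe of the perturbation. In lattice QCD, for instance, its width measures the discretization error [1].

The shape of the cloud is to a large extent universal. Kieburg, Mielke and Splittorff [2] showed that Hermitian perturbations produce a Gaussian ensemble of finite size, and Kieburg, Mielke, Rud and Splittorff [3] extended this to non-Hermitian perturbations. The correlated model of [3] is
$$K=A+\alpha USV^\dagger, \tag{I.1}$$
where the Hermitian matrix $A$ has $\nu$ zero modes, $S$ is a fixed complex matrix, and $U,V\in{\rm U}(N)$ have the weight
$$e^{z\,\mathrm{Re}\,\mathrm{Tr}\,UV^\dagger}d\mu(U)\,d\mu(V). \tag{I.2}$$
The parameter $z$ interpolates between independent rotations at $z=0$ and $U=V$ at $z=\infty$. If $S$ is traceless and $\mathrm{Tr}\,SS^\dagger/\|S\|_{\rm op}^2\to\infty$, the zero modes approach an elliptic Ginibre ensemble, which involves $S$ only through $\mathrm{Tr}\,SS^\dagger$ and $\mathrm{Tr}\,S^2$.

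This raises the opposite question: *How much of the perturbation can be recovered from the zero modes before the Gaussian limit is reached, or when it fails?* One observes only $\nu$ eigenvalues and no eigenvectors, whereas $S$ has $N^2+1$ real parameters up to unitary similarity.

The answers known to us concern the two ends of the interpolation. At $z=0$ only the singular values of $S$ enter, and the relation between singular values and eigenvalues in such ensembles was worked out in [4]. At $z=\infty$ the distribution of a single zero mode is the numerical shadow of $S$ [5, 6]. It is equivalent to the Kippenhahn polynomial $\det(1-xS-yS^\dagger)$ [5], which has only $N(N+3)/2$ real parameters. Several zero modes at $z=\infty$ are Ritz values, whose possible positions were studied in [7]. Reconstruction theorems such as Arveson's [8] use whole compressed matrices rather than their eigenvalues.

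In the present work we find that every intermediate value of $z$ retains much more than the two ends. If $S$ has distinct eigenvalues, one zero mode measures precisely the singular values of all the shifts $S-\xi$. We also find that three zero modes determine a generic $S$ up to the two symmetries of the model, however large $N$ is. We treat the unitary class only.

In Section II we state the results. In Section III we average over the deformed measure and prove a lemma that separates the exponentials appearing in high moments. Sections IV and V treat one and several zero modes, respectively. In Section VI we take the large $N$ limit at fixed rank, and in Section VII we conclude.

## II. The Ensemble – Three Results

Let $N\ge2$, and let $U_2,V_2$ be the $\nu$ rows of $U,V$ that belong to the zero modes. As $\alpha\to0$, the former zero modes are $\alpha\zeta_j+o(\alpha)$, where $\zeta_1,\dots,\zeta_\nu$ are the eigenvalues of
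$$S_3=U_2SV_2^\dagger .$$
We denote their joint distribution by $\mathcal L_\nu(S)$. Two such distributions are always compared at the same $N$, $\nu$ and $z$.

Put $Q=U_2^\dagger$, $\Pi=QQ^\dagger$ and $W=V^\dagger U$. Then $\Pi$ is a uniformly distributed projection of rank $\nu$. It is independent of $W$, which has the Gross–Witten distribution
$$Z^{-1}e^{\beta\,\mathrm{Tr}(W+W^\dagger)}d\mu(W),\qquad \beta=z/2 . \tag{II.1}$$
For $z=\infty$ we set $W=1$. Since $S_3=Q^\dagger SWQ$, the non-zero $\zeta_j$ are the non-zero eigenvalues of
$$SY,\qquad Y=W\Pi . \tag{II.2}$$

The distribution of $Y$ is invariant under unitary conjugation. It is also invariant under transposition, because $W^T$ is distributed like $W$ and $\Pi W=W(W^\dagger\Pi W)$ like $W\Pi$. Hence $\mathcal L_\nu(S')=\mathcal L_\nu(S)$ whenever $S'$ is unitarily similar to $S$ or to $S^T$. We call such matrices *equivalent*.

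### A. One zero mode

**Result 1.** *Let $0<z<\infty$, let $S$ have $N$ distinct eigenvalues, and let $S'$ be any $N\times N$ matrix. Then $\mathcal L_1(S')=\mathcal L_1(S)$ if and only if $S'-\xi$ and $S-\xi$ have the same singular values for every $\xi\in\mathbb C$.*

A single distribution in the plane therefore fixes the singular values of $S$ and all its pseudospectra. It also fixes the norms of the eigenprojections, that is, the Petermann factors.

Matrices related as in Result 1 are said to have super-identical pseudospectra. Fortier Bourque and Ransford [9] showed that, outside a null set, such a family contains a bounded number of unitary similarity classes. In contrast, the distributions at $z=0$ and $z=\infty$ together supply at most $N+N(N+3)/2$ real parameters, which is less than $N^2+1$ for $N\ge5$.

### B. Three or more zero modes

Suppose $S$ has distinct eigenvalues and write
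$$g^{-1}Sg=\Lambda={\rm diag}(\lambda_1,\dots,\lambda_N),\qquad T=g^{-1}S^\dagger g . \tag{II.3}$$
The matrix $T$ is defined up to conjugation by a diagonal matrix. For a set $L$ of indices, let $\lambda_L=\prod_{l\in L}\lambda_l$ and let $T_L$ be the principal submatrix. We call $S$ *regular* if the following two conditions hold.

1. For each $k=1,2,3$, the products $\lambda_L$ with $|L|=k$ are non-zero and pairwise distinct.
2. Every product $T_{ij}T_{jl}T_{li}$ or $T_{ij}T_{jl}T_{lm}T_{mi}$ along a cycle of distinct indices is non-zero and differs from the product along the reversed cycle.

Almost every matrix is regular. Indeed, the product of all the quantities required to be non-zero is symmetric in the labels, and so is a rational function of $(S,S^\dagger)$. It does not vanish identically when $S^\dagger$ is replaced by an independent matrix, since $T$ is then arbitrary. Hence it vanishes only on a proper real algebraic subset.

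**Result 2.** *Let $0<z<\infty$ and $3\le\nu\le N$, or let $z=\infty$ and $3\le\nu\le N-3$. If $S$ is regular and $S'$ is any $N\times N$ matrix, then $\mathcal L_\nu(S')=\mathcal L_\nu(S)$ if and only if $S'$ is equivalent to $S$.*

When the Gaussian limit of [3] fails, this information can survive at $N=\infty$.

**Result 3.** *Fix $n\ge3$ and $\nu\ge3$, and let $z=\vartheta N$ with fixed $0<\vartheta\le\infty$. Perturb with $S\oplus0_{N-n}$, where $S$ is a fixed $n\times n$ matrix. Then the joint distribution of $N\zeta_1,\dots,N\zeta_\nu$ converges as $N\to\infty$. If $S$ is regular, every $n\times n$ matrix with the same limiting distribution is equivalent to $S$.*

## III. Averages over the Deformed Haar Measure

### A. Characters

Let $0<z<\infty$. Let $\pi_\mu$ be the irreducible representation of ${\rm U}(N)$ with highest weight $\mu$, let $\chi_\mu$ be its character, and put $|\mu|=\sum_i\mu_i$. Schur's lemma and the standard character expansion [10] give
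$$\mathbb E\,\pi_\mu(W)=w_\mu 1,\qquad w_\mu=\frac{\det[I_{\mu_i-i+j}(z)]_{i,j=1}^N}{Z\dim\pi_\mu}, \tag{III.1}$$
where $I_p$ is the modified Bessel function.

We write $(x)_n$ for the rising factorial. For a partition $\kappa$ with at most $N$ rows, we write $(N)_\kappa=\prod_{(i,j)\in\kappa}(N+j-i)$. Every factor in this product is at least $1$. If $\mu^+$ denotes the positive part of $\mu$, then
$$0\le Zw_\mu\le e^{N\beta^2}\frac{\beta^{|\mu|}}{(N)_{\mu^+}},\qquad\text{and}\qquad Zw_\mu\ge\frac{\beta^{|\mu|}}{(N)_\mu}\quad\text{if }\mu=\mu^+ . \tag{III.2}$$

To see this, recall that $\int\chi_\kappa\, e^{\beta\mathrm{Tr}W^\dagger}d\mu(W)$ equals $\beta^{|\kappa|}\dim\pi_\kappa/(N)_\kappa$ if $\kappa$ is a partition and vanishes otherwise. Now expand $e^{\beta\mathrm{Tr}W}$. The product $\chi_\mu(\mathrm{Tr}W)^n$ is a sum of characters $\chi_\kappa$ with $\kappa_i\ge\mu_i$ and $|\kappa|=|\mu|+n$, of total dimension $N^n\dim\pi_\mu$. Summing over $n$ gives the upper bound, and the term $n=0$ gives the lower bound.

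### B. The spectrum of $S$

Let $h_p$ be the complete symmetric polynomial. By (II.2) and Schur's lemma,
$$\mathbb E\,h_p(\zeta)=w_{(p)}\,\mathbb E[\Pi_{11}^p]\;h_p(\lambda). \tag{III.3}$$
The prefactor is positive for $0<z\le\infty$. Thus $\mathcal L_\nu(S)$ always determines the eigenvalues of $S$ with their multiplicities.

### C. Separation of exponentials

The eigenvectors of $S$ enter through moments of high degree $p$ in $\zeta$ and fixed degree in $\bar\zeta$. These are sums of exponentials in $p$, and we need all their coefficients, including the subdominant ones.

Put $\varrho_p=I_{p+1}(z)/I_p(z)$. The Bessel recursion reads
$$1/\varrho_{p-1}=p/\beta+\varrho_p . \tag{III.4}$$
Let $\mathbb F$ be the set of sequences which, for large $p$, are rational functions of $p$ and $\varrho_p$. By (III.4), it contains $I_{p+j}/I_p$ for every fixed integer $j$. For $z=\infty$ we take $\mathbb F=\mathbb C(p)$.

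**Lemma 1.** *Let $x_1,\dots,x_m$ be distinct non-zero complex numbers and let $f_1,\dots,f_m\in\mathbb F$. If $\sum_jf_j(p)x_j^p=0$ for all large $p$, then each $f_j(p)$ vanishes for all large $p$.*

*Proof.* The series
$$I_p(z)=\frac{\beta^p}{p!}\sum_{n\ge0}\frac{\beta^{2n}}{n!\,(p+1)_n}$$
shows that $\varrho_p$ has a full asymptotic expansion $\hat\varrho=\beta/p+\dots$ in powers of $1/p$. This formal series satisfies (III.4).

We claim that $\hat\varrho$ is not algebraic over $\mathbb C(p)$. If it were, (III.4) would make its finite branch points a finite set invariant under $p\to p+1$. There would then be none, so $\hat\varrho$ would be rational, of some degree $d$. Since $\hat\varrho$ vanishes at infinity, the two sides of (III.4) would have degrees $d$ and $d+1$. This is impossible.

It follows that a non-zero polynomial in $p$ and $\varrho_p$ has a non-zero asymptotic expansion. Every element of $\mathbb F$ is therefore either eventually zero or asymptotic to $Cp^n$ with $C\ne0$ and $n\in\mathbb Z$. For $\mathbb F=\mathbb C(p)$ this is obvious.

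Suppose some $f_j$ is not eventually zero. Among such terms, keep those with the largest $|x_j|$, and among these the ones with the largest $n$. Dividing by their common size gives $\sum C_je^{ip\varphi_j}\to0$ with distinct phases. But the mean square of this sum over $p$ is $\sum|C_j|^2>0$. ∎

## IV. Distribution of a Single Zero Mode

We now prove Result 1. Define
$$\Delta(x,y,t)=\det(1-xS-yS^\dagger-tSS^\dagger),\qquad \frac1\Delta=\sum_{j,i,l}d_{j,i,l}\,x^jy^it^l . \tag{IV.1}$$
The identity
$$\det\big[s+|\xi|^2-(S-\xi)(S-\xi)^\dagger\big]=s^N\Delta(-\bar\xi/s,-\xi/s,1/s)$$
shows that knowing $\Delta$ is the same as knowing the singular values of all $S-\xi$.

### A. The moments

For $\nu=1$ the zero mode is $\zeta=u^\dagger Sv$, where $u$ is a uniform unit vector and $v=Wu$. We abbreviate
$$a=u^\dagger Su,\qquad b=u^\dagger SS^\dagger u,\qquad c=u^\dagger v .$$
The standard formula $\mathbb E(1-u^\dagger Mu)^{-N}=\det(1-M)^{-1}$ for small $M$ gives
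$$\mathbb E[a^j\bar a^ib^l]=\frac{j!\,i!\,l!}{(N)_{j+i+l}}\,d_{j,i,l}. \tag{IV.2}$$

Under the undeformed measure, $u$ and $v$ are independent, and $W$ maps $u^\perp$ to $v^\perp$ by a uniformly distributed isometry. The orthogonal projection from $v^\perp$ to $u^\perp$ has singular values $D={\rm diag}(|c|,1,\dots,1)$. Under (II.1), the pair $(u,v)$ therefore has the density
$$\omega(c)=e^{\beta(c+\bar c)}\Phi(|c|^2),\qquad \Phi(|c|^2)=\frac1Z\int_{{\rm U}(N-1)}e^{\beta\mathrm{Tr}(DW'+W'^\dagger D)}d\mu(W'). \tag{IV.3}$$

By the character expansion, $\Phi$ is a combination with positive coefficients of all the Schur polynomials of $D^2$. Hence $\Phi(\tau)=\sum_l\phi_l\tau^l$ with every $\phi_l>0$. The integral also gives $\Phi(s^2)\le Ce^{2\beta s}$ for all $s>0$. Taking $s=l$ and enlarging $C$, we get $\phi_l\le C^{l+1}/l!$.

Expand $\omega=\sum\omega_{rs}\,c^r\bar c^s/(r!\,s!)$, with
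$$\omega_{rs}=\sum_{l\le\min(r,s)}\phi_l\,\frac{r!\,s!}{(r-l)!\,(s-l)!}\,\beta^{r+s-2l}>0 . \tag{IV.4}$$
Let $p\ge q$. The average of $\zeta^p\bar\zeta^qc^r\bar c^s$ over a uniform $v$ is the sum over Wick pairings divided by $(N)_{p+r}$. The pairs $\zeta\bar c$, $c\bar\zeta$, $\zeta\bar\zeta$ and $c\bar c$ contribute $a$, $\bar a$, $b$ and $1$. Suppose they occur $p-q+i$, $i$, $q-i$ and $n$ times. The number of such pairings is $p!\,q!\,r!\,s!$ divided by the factorials of these four numbers. With (IV.2) we obtain
$$\mathbb E[\zeta^p\bar\zeta^q]=p!\,q!\sum_{i=0}^q\Gamma_i(p)\,d_{p-q+i,\,i,\,q-i}, \tag{IV.5}$$
where
$$\Gamma_i(p)=\frac1{(N)_{p+i}}\sum_{n\ge0}\frac{\omega_{i+n,\,p-q+i+n}}{n!\,(N)_{p+i+n}} . \tag{IV.6}$$
Since $\zeta$ is bounded, $\Delta$ determines $\mathcal L_1(S)$. This is one direction of Result 1.

### B. The coefficients

For fixed $q$, the coefficients have the two properties
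$$\Gamma_{i+1}/\Gamma_i=O(1/p),\qquad \Gamma_i/\Gamma_0\in\mathbb F . \tag{IV.7}$$

For the first, (IV.4) gives $\omega_{rs}\sim\phi_r\,r!\,s^r\beta^{s-r}$ as $s\to\infty$ at fixed $r$. It also gives the uniform bound $\omega_{rs}\le C^{r+1}(s+1)^r\beta^{s-r}$, with a new constant $C$. Divide (IV.6) by $\beta^{p-q}p^i/(N)_{p+i}^2$. The $n$-th term then tends to $\phi_{i+n}(i+n)!/n!$. Since $(p+n+1)^n\le e^n(p+2)_n$, this term is bounded by $C^{i+n+1}e^n(n+2)^i/n!$. Dominated convergence yields
$$\Gamma_i(p)\sim\frac{\beta^{p-q}\,p^i}{(N)_{p+i}^2}\,\Phi^{(i)}(1). \tag{IV.8}$$
All derivatives $\Phi^{(i)}(1)$ are positive, and the first property follows.

For the second, write $v=cu+\sqrt{1-|c|^2}\,v'$, where $v'$ is a uniform unit vector in $u^\perp$ independent of $c$. Then
$$\mathbb E[\zeta^p\bar\zeta^q\,|\,u]=\sum_{l=0}^q\binom pl\binom ql\frac{l!}{(N-1)_l}\,\mathbb E\big[c^{p-l}\bar c^{\,q-l}(1-|c|^2)^l\big]\,a^{p-l}\bar a^{q-l}(b-|a|^2)^l . \tag{IV.9}$$
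The variable $c$ is distributed like $W_{11}$. Multiplying the first row of $W$ by a phase shows that $\mathbb E\,e^{\xi c+\eta\bar c}$ depends only on $(\beta+\xi)(\beta+\eta)$. Differentiating gives
$$\mathbb E[c^p\bar c^{\,q}]=\sum_{l=0}^q\binom ql\frac{p!}{(p-l)!}\,\beta^{-l}\,\mathbb E[c^{\,p+q-l}] .$$
Moreover $\mathbb E\,c^p=w_{(p)}\in I_p\mathbb F$, because only the first row of the determinant in (III.1) depends on $p$.

Hence the coefficient of $a^{p-q+i}\bar a^ib^{q-i}$ in (IV.9) lies in $I_p\mathbb F$. As $S$ varies, $a$, $\bar a$ and $b$ are algebraically independent, so we may compare with the Wick expansion. There the same coefficient equals
$$\frac{p!\,q!\,(N)_{p+i}}{(p-q+i)!\,i!\,(q-i)!}\,\Gamma_i(p).$$
Taking ratios proves the second property.

### C. Inversion

Assume $\mathcal L_1(S')=\mathcal L_1(S)$, and let $\Delta'$ be the polynomial of $S'$. We show by induction on $q$ that $\Delta$ and $\Delta'$ agree in total degree $q$ in $(y,t)$. The case $q=0$ is Section III B.

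Let $q\ge1$, and suppose that all lower degrees agree. Write the part of $\Delta-\Delta'$ of degree $q$ as
$$\sum_{i=0}^q\delta_i(x)\,y^it^{q-i},\qquad \deg\delta_i\le N-q .$$
Suppose it is non-zero, and let $i_0$ be the smallest index with $\delta_{i_0}\ne0$.

We first note that $\deg\delta_{i_0}\le N-2$. This is clear for $q\ge2$. For $q=1$, we use that $\Delta(x,y,-xy)=\det(1-xS)\det(1-yS^\dagger)$ depends only on the spectrum. This forces $\delta_1=x\delta_0$, so that $i_0=0$ and $\deg\delta_0\le N-2$. Since $S$ has at least $N-1$ distinct non-zero eigenvalues, one of them, say $\lambda_1$, satisfies $\delta_{i_0}(1/\lambda_1)\ne0$.

The part of $1/\Delta'-1/\Delta$ of degree $q$ is $\sum_i\delta_i(x)y^it^{q-i}/\det(1-xS)^2$. By partial fractions, for large $p$,
$$d'_{p-q+i,\,i,\,q-i}-d_{p-q+i,\,i,\,q-i}=\sum_{\lambda_j\ne0}(B_{ij}\,p+B'_{ij})\,\lambda_j^p ,$$
where $B_{ij}$ is a non-zero multiple of $\delta_i(1/\lambda_j)$. We insert this into (IV.5) and divide by $\Gamma_{i_0}$. By (IV.7), Lemma 1 applies, and the coefficient of $\lambda_1^p$ must vanish:
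$$\sum_{i\ge i_0}\frac{\Gamma_i(p)}{\Gamma_{i_0}(p)}\,(B_{i1}\,p+B'_{i1})=0 .$$
Dividing by $p$ and letting $p\to\infty$ gives $B_{i_01}=0$, a contradiction. Thus $\Delta'=\Delta$, which proves Result 1. ∎

## V. Several Zero Modes – Principal Minors

### A. Factorization of the mixed moments

In this subsection, $Y$ is any random $N\times N$ matrix with finite moments whose distribution is invariant under unitary conjugation. Fix $k\le N$. We assume that the $\lambda_j$ are distinct and non-zero, and that the $\lambda_L$ with $|L|=k$ are distinct. The letters $J,L$ denote sets of $k$ indices.

Let $\pi$ be the polynomial representation whose diagram $(p^k)$ has $k$ rows of length $p$. Its character is the Schur polynomial $s_{(p^k)}$. With $e_k$ the elementary symmetric polynomial, the eigenvalue distribution of $SY$ determines
$$M_k(p)=\mathbb E\big[s_{(p^k)}(SY)\,\overline{e_k(SY)}\big]=\mathrm{Tr}\big[(\pi(S)\otimes\wedge^k\bar S)\,\mathcal E\big],\qquad \mathcal E=\mathbb E\big[\pi(Y)\otimes\wedge^k\bar Y\big]. \tag{V.1}$$

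The operator $\mathcal E$ commutes with $\pi(g)\otimes\wedge^k(g^{-1})^T$ for unitary $g$, and by analytic continuation for all invertible $g$. By (II.3), we may therefore replace $(S,\bar S)$ by $(\Lambda,T^T)$. The basis vectors $e_J$ of $\wedge^k\mathbb C^N$ have distinct weights, so invariance under diagonal $g$ removes the off-diagonal entries of $\wedge^kT^T$. This use of multiplicity-free weights is familiar from Kirillov's family algebras [11]. With $E_J$ the projection on $e_J$, we find
$$M_k(p)=\sum_J\det T_J\;\mathrm{Tr}\big[(\pi(\Lambda)\otimes E_J)\,\mathcal E\big]. \tag{V.2}$$
The moments are thus linear in the principal minors of $T$, with coefficients that depend on $S$ only through its spectrum.

By the Pieri rule, the tensor product splits without multiplicities into the representations
$$\mu_r=\big(p^r,(p-1)^{k-r},0^{N-k-r},(-1)^r\big),\qquad 0\le r\le\min(k,N-k),$$
where exponents denote repetitions. Hence $\mathcal E=\sum_r\gamma_r(p)P_r$, with $P_r$ the projections on these components.

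To compute with $P_r$, we use the invariant operator
$$\Omega=\sum_{i,j}d\pi(e_{ij})\otimes d{\wedge^k}(e_{ij}),$$
built from the Lie algebra actions of the matrix units. The quadratic Casimir of a highest weight $\mu$ is $\sum_i\mu_i(\mu_i+N+1-2i)$. On a component, $2\Omega$ is the sum of the Casimirs of the two factors minus that of the component. So $\Omega$ acts on $\mu_r$ as $(k-r)p$ plus a constant independent of $p$. For large $p$, each $P_r$ is therefore a Lagrange interpolation polynomial in $\Omega/p$. Its coefficients are rational in $p$, and its nodes tend to the integers $k-r$.

The trace $\mathrm{Tr}[(\pi(\Lambda)\otimes E_J)\Omega^n]$ is a combination of $n$-th derivatives at $\Lambda$ of the character. Weyl's formula for this character reads
$$s_{(p^k)}=\sum_LH_L\,\lambda_L^p,\qquad H_L=\prod_{i\in L,\,j\notin L}(1-\lambda_j/\lambda_i)^{-1},$$
and each term is analytic in the matrix near $\Lambda$. The derivatives multiply the $L$-th term by a polynomial in $p$ of degree at most $n$.

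The power $p^n$ arises only when every derivative acts on the exponent of $e^{p\log\lambda_L}$. In the direction $\Lambda e_{ij}$, the derivative of $\log\lambda_L$ is $1$ if $i=j\in L$ and $0$ otherwise. The coefficient of $p^n$ is therefore $|J\cap L|^n$. Consequently,
$$\mathrm{Tr}\big[(\pi(\Lambda)\otimes E_J)P_r\big]=\sum_LH_L\,\lambda_L^p\,R_{rLJ}(p),\qquad R_{rLJ}(p)\to\delta_{r,|J\setminus L|}, \tag{V.3}$$
with $R_{rLJ}$ rational in $p$.

Let $\psi$ be a unit highest weight vector of $\pi$ and let $[k]=\{1,\dots,k\}$. The same argument applies to $\langle\psi,\pi(g)\psi\rangle=(\det g_{[k]})^p$ at $g=1$. It shows that
$$\langle\psi\otimes e_J,\,P_r\,\psi\otimes e_J\rangle\ \text{ is rational in $p$ and tends to }\ \delta_{r,|J\setminus[k]|}. \tag{V.4}$$

**Lemma 2.** *Suppose that $\gamma_0\ne0$ for large $p$, that the ratios $\gamma_r/\gamma_0$ lie in $\mathbb F$ and have finite limits $\ell_r$, and that the matrix $(\ell_{|J\setminus L|})_{L,J}$ is invertible. Then the spectrum of $S$ and the moments $M_k(p)$ determine all $\det T_J$ with $|J|=k$.*

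*Proof.* Let $x_J$ be the differences of the minors for two matrices with the same spectrum and the same moments. By (V.2) and (V.3),
$$\sum_LH_L\,\lambda_L^p\sum_{J,r}\frac{\gamma_r}{\gamma_0}\,R_{rLJ}\,x_J=0$$
for large $p$. By Lemma 1 each inner sum vanishes. Letting $p\to\infty$ gives $\sum_J\ell_{|J\setminus L|}x_J=0$ for every $L$, and so $x=0$. ∎

### B. The weights of the deformed ensemble

Now let $Y=W\Pi$ and $k\le\nu$. By independence, $\gamma_r=w_{\mu_r}b_r$, where
$$b_r\dim\pi_{\mu_r}=\mathrm{Tr}\big[P_r\,(\pi(\Pi_0)\otimes\wedge^k\Pi_0)\big]$$
and $\Pi_0$ projects on the first $\nu$ coordinates.

The operator $\pi(\Pi_0)$ projects on the irreducible ${\rm U}(\nu)$-module generated by $\psi$. If $D_\nu$ is the dimension of this module, then $\pi(\Pi_0)$ is $D_\nu$ times the ${\rm U}(\nu)$-average of $\psi\psi^\dagger$. Hence
$$b_r\dim\pi_{\mu_r}=D_\nu\sum_{J\subset[\nu]}\langle\psi\otimes e_J,\,P_r\,\psi\otimes e_J\rangle .$$
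For $\nu=N$ we have $b_r=1$, so the same formula computes $\dim\pi_{\mu_r}$. By (V.4), $b_0>0$ for large $p$, and $b_r/b_0$ is a rational function of $p$ with
$$\frac{b_r}{b_0}\to\binom{\nu-k}{r}\Big/\binom{N-k}{r}. \tag{V.5}$$

Suppose first that $0<z<\infty$. Equation (III.1) gives $w_{\mu_r}\in I_p^k\,\mathbb F$. All the weights have the same size $|\mu_r|=k(p-1)$, while $(N)_{\mu_r^+}\ge p\,(N)_{\mu_0}$ for $r\ge1$. By (III.2), $w_{\mu_0}>0$ and $w_{\mu_r}/w_{\mu_0}=O(1/p)$ for $r\ge1$. The matrix in Lemma 2 is therefore the identity.

Suppose next that $z=\infty$, so that all $w_{\mu_r}=1$. For $r=|J\setminus L|$, the limit (V.5) is the fraction of the $\nu$-sets containing $L$ that also contain $J$. The matrix in Lemma 2 is thus a positive multiple of $\mathcal N\mathcal N^T$, where $\mathcal N$ is the inclusion matrix of $k$-sets against $\nu$-sets. Gottlieb's theorem [12] states that $\mathcal N$ has rank $\binom Nk$ when $k\le\nu\le N-k$.

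Together with Section III B, this shows the following under the spectral assumptions of Section V A: *$\mathcal L_\nu(S)$ determines the principal minors of $T$ of order $k\le\nu$, provided that $k\le N-\nu$ if $z=\infty$.*

### C. From the minors to the matrix

Recovering a matrix from its principal minors is a classical problem [13]. For regular $S$ the orders $1$, $2$ and $3$ suffice, and we include the short argument.

Let $S,S'$ be as in Result 2, with $\mathcal L_\nu(S')=\mathcal L_\nu(S)$. They have the same spectrum, and the matrices $T,T'$ have the same principal minors up to order three. Thus $T'_{ii}=T_{ii}$, and the ratios $r_{ij}=T'_{ij}/T_{ij}$ for $i\ne j$ satisfy $r_{ij}r_{ji}=1$.

For an oriented triangle, let $t$ and $t^{\rm rev}$ be the two cycle products of $T$. The minors fix their sum and their product. So the cycle product $t'$ of $T'$ equals exactly one of them. We call the triangle *kept* if $t'=t$ and *reversed* if $t'=t^{\rm rev}$.

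Orient the four faces of a tetrahedron coherently. Each edge then occurs once in each direction. So the products of $t'/t$ and of $t^{\rm rev}/t$ over all four faces are both $1$. It follows that the product of $t^{\rm rev}/t$ over the reversed faces is $1$, and likewise over the kept faces.

If one or three faces were reversed, some triangle would have $t^{\rm rev}=t$. If two were reversed, the same would hold for the four-cycle bounding them. Regularity excludes both cases, so all four faces are of the same type. Any two triangles are joined by a chain of tetrahedra, and hence all triangles are of the same type.

Replacing $S'$ by $S'^T$ replaces $T'$ by $T'^T$, so we may assume that all triangles are kept. Then $r_{ij}=r_{i1}/r_{j1}$, with $r_{11}=1$, and $T'$ is conjugate to $T$ by a diagonal matrix. By (II.3) there is an invertible $h$ with
$$S'=hSh^{-1},\qquad S'^\dagger=hS^\dagger h^{-1}.$$
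These relations imply that $h^\dagger h$ commutes with $S$. The unitary polar factor of $h$ therefore conjugates $S$ into $S'$. This proves Result 2. ∎

## VI. Generalization to the Large $N$ Limit at Fixed Rank

We turn to Result 3. For $z=\vartheta N$, the quantity $N^{-1}\mathrm{Tr}\,W$ converges in probability [14] to
$$m=\vartheta/2\quad(\vartheta\le1),\qquad m=1-1/(2\vartheta)\quad(\vartheta\ge1).$$
In particular $0<m\le1$. By conjugation invariance, the leading $n\times n$ block of $W$ converges to $m1$.

Write $Q=G_0(G_0^\dagger G_0)^{-1/2}$, with $G_0$ an $N\times\nu$ standard complex Gaussian matrix. Then the first $n$ rows of $\sqrt NQ$ and of $\sqrt NWQ$ converge jointly to
$$\Xi\qquad\text{and}\qquad\Upsilon=m\,\Xi+\sigma\,\Xi',\qquad \sigma^2=1-m^2,$$
where $\Xi,\Xi'$ are independent $n\times\nu$ standard complex Gaussian matrices. Hence $NS_3$ converges in distribution to $\Xi^\dagger S\Upsilon$.

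The non-zero eigenvalues of this limit are those of $SY$ with $Y=\Upsilon\Xi^\dagger$. Section V A therefore applies, with $n$ in place of $N$ and $\mathbb F=\mathbb C(p)$. The spectrum of $S$ is determined as in (III.3), now with the prefactor $\mathbb E\,Y_{11}^p=m^p(\nu)_p>0$.

It remains to check the hypotheses of Lemma 2 for $k\le3$. For $|J\setminus[k]|=r$, put
$$\theta_r=\langle\psi\otimes e_J,\,\mathcal E\,\psi\otimes e_J\rangle=\mathbb E\big[(\det Y_{[k]})^p\,\overline{\det Y_J}\big].$$
By (V.4), the $\theta_r$ are obtained from the $\gamma_r$ by a matrix that is rational in $p$ and tends to the identity. It is thus enough to show that $\theta_0\ne0$ and that $\theta_r/\theta_0$ is rational and tends to zero for $r\ge1$.

By the Cauchy–Binet formula, averaging $\det Y_J$ over the $j$-th rows of $\Xi$ and $\Upsilon$, with $j\in J$, gives $m(\nu-|J|+1)\det Y_{J\setminus\{j\}}$. We do this for the $r$ rows outside $[k]$. Then $\theta_r$ is a $p$-independent multiple of
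$$\Theta_l=\mathbb E\big[(\det Y_{[k]})^p\,\overline{\det Y_{[l]}}\big],\qquad l=k-r,$$
and $\theta_0=\Theta_k$.

Let $B=(\Xi\Xi^\dagger)_{[k]}=FF^\dagger$ be the Cholesky decomposition, with $F$ lower triangular. After a rotation of the columns, $Y_{[k]}=(mF+\sigma G)F^\dagger$, with $G$ an independent $k\times k$ standard Gaussian matrix. Gaussian integration by parts, followed by the mean value property, gives
$$\mathbb E_G\big[\det(M+\sigma G)^p\,\overline{\det(M+\sigma G)_{[l]}}\big]=\det(\bar M+\sigma^2\partial_M)_{[l]}\,(\det M)^p .$$
Cayley's identity [15] states that an $i\times i$ minor of $\partial_M$ multiplies $(\det M)^p$ by $(p)_i$ times the corresponding minor of $(M^{-1})^T$. Inserting $M=mF$ and using that $F$ is triangular, we find
$$\Theta_l=m^{pk-l}\sum_{i=0}^l(p)_i\,\sigma^{2i}m^{2(l-i)}\;\mathbb E\big[(\det B)^p\,e_{l-i}(B_{[l]})\big]. \tag{VI.1}$$

The weight $(\det B)^p$ turns $B$ into a complex Wishart matrix with $\nu+p$ degrees of freedom. Its principal minors of order $j$ have mean $(\nu+p)!/(\nu+p-j)!$. So $\Theta_l$ equals $m^{pk}\,\mathbb E(\det B)^p$ times a polynomial in $p$ with leading term
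$$m^{-l}p^l\sum_{i=0}^l\binom li\sigma^{2i}m^{2(l-i)}=(p/m)^l .$$
Thus $\theta_0\neq0$, and $\theta_r/\theta_0$ is rational and $O(p^{-r})$. Lemma 2 applies with the identity matrix, and Section V C completes the proof of Result 3. ∎

## VII. Conclusion

The elliptic Ginibre law for broadened zero modes retains two traces of the perturbation. We have shown that the exact distribution retains far more. For any finite non-zero coupling between $U$ and $V$, and a perturbation with distinct eigenvalues, one zero mode measures exactly the singular values of all shifts of $S$. Three zero modes determine a regular $S$ up to unitary similarity and transposition. At fixed rank and $z\propto N$, they still do so at $N=\infty$. The eigenvectors of the perturbation are thus recovered from eigenvalue statistics alone, through the correlation between high moments of the zero modes and low moments of their complex conjugates.

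These results concern exact distributions, and we give no bound on the number of samples needed in practice. For two zero modes we obtain the principal minors of $T$ up to order two, but we have not decided whether $\mathcal L_2(S)$ determines a generic $S$. It also remains open whether Result 1 holds for repeated eigenvalues, and what happens in the other symmetry classes considered in [3].
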